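# ROC convex hull and maximum rank likelihood estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** The ROC convex hull (ROCCH) is known to be a nonparametric maximum likelihood estimator of a convex ROC curve. For continuous scores the ROC curve also has a likelihood of its own, the probability of the observed ordering of the class labels. We ask whether the ROCCH maximizes this rank likelihood among convex curves. It does so only when it is the diagonal or the perfect curve. For every other data set, each maximizer lies strictly below the ROCCH inside the unit square. For $N$ independent observations from any convex ROC curve, the misclassification costs per observation of the two estimators differ, with high probability, by $O((\log N/N)^{3/4})$ uniformly in the cost ratio. The exponent $3/4$ cannot be improved. Averaged over cost ratios, the expected difference is $O(N^{-4/5})$. This is the exact order in probability whenever the true curve has a twice continuously differentiable arc of nonzero curvature.

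**Keywords** ROC convex hull · Rank likelihood · NPMLE · Cost curve · Self-consistency · Classifier calibration

## 1 Introduction

Consider a classifier that declares an instance positive when a continuous score exceeds a threshold. Its receiver operating characteristic (ROC) curve $R$ gives the true positive rate as a function of the false positive rate. Suppose that we observe $n_{\rm ND}$ negative and $n_{\rm D}$ positive instances, $N$ in total, and sort them by decreasing score. Their labels form a word $w\in\{0,1\}^N$, where 1 stands for positive. This word is equivalent to the empirical ROC curve. Given the class sizes, its probability

$$\mathcal L(R)=\Pr\nolimits_R(\text{the sorted labels are } w)$$

depends on the score distributions only through $R$. It is called the rank likelihood.

When $R$ is assumed convex,¹ the standard estimator is the ROC convex hull (ROCCH) of Provost and Fawcett (2001). Building on Lloyd (2002) and Fawcett and Niculescu-Mizil (2007), Lim and Won (2012) show that it is the nonparametric maximum likelihood estimator (NPMLE). They also show that it remains so when either score distribution is fixed at its empirical estimate. Related characterizations are given by Dykstra et al. (1995), Tcheuko and Samuelson (2013), and Westling et al. (2019). All these likelihoods place point masses at the observed scores, and none of them is $\mathcal L$. Since profiling and conditioning give the same curve, it is natural to ask whether marginalizing does too. *Is the ROCCH the convex curve under which the observed empirical ROC curve is most probable?*

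Rank likelihoods are well studied for finite-dimensional parameters (Kalbfleisch and Prentice 1973; Bickel and Ritov 1997; Hoff and Basu 2026), including those of the binormal ROC model (Zou and Hall 2000; Gu and Ghosal 2009). The closest nonparametric work we know of is combinatorial. Kenyon (2026) maximizes the same integral, as a pattern density and without a shape constraint, for words with at most three runs and for several words of length at most five. We know of no comparison of the convex maximizer with the ROCCH, nor of any large-sample theory for it.

In this paper we show that the answer is negative except in two trivial cases, and that the discrepancy always has the same sign (Sect. 2). We bound the largest discrepancy, both for arbitrary data and under sampling (Sect. 3). We then find the exact order of the average discrepancy for curves with a smooth, strictly convex arc (Sect. 4).

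¹ As is customary, an ROC curve is called convex if it is a concave function. We allow $R(0)>0$. For all other functions, "convex" and "concave" have their usual meanings.

## 2 Maximum rank likelihood estimation of convex ROC curves

### 2.1 Likelihood

Let $T$ be the survival function of the pooled score distribution, evaluated at the score. Then $T$ is uniform on $[0,1]$. Let $\pi(t)$ be the probability of the positive class given $T=t$, and put $\Pi(t)=\int_0^t\pi$ and $a=\Pi(1)$. The ROC curve is traced by

$$t\mapsto\Bigl(\frac{t-\Pi(t)}{1-a},\ \frac{\Pi(t)}a\Bigr).\tag{1}$$

For fixed $a\in(0,1)$, this identifies convex ROC curves with nonincreasing functions $\pi:[0,1]\to[0,1]$ of integral $a$, up to null sets.

Fix a word $w$ containing both labels. Let $U_1<\dots<U_N$ be auxiliary uniform order statistics, with law $P_0$ and expectation $E_0$. When the class sizes are random, the probability of $w$ is

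$$Z(\pi)=E_0\prod_{i=1}^N\pi(U_i)^{w_i}\{1-\pi(U_i)\}^{1-w_i}=\binom N{n_{\rm D}}a^{n_{\rm D}}(1-a)^{n_{\rm ND}}\mathcal L(R).\tag{2}$$

By Helly's theorem and bounded convergence, $Z$ has a maximizer $\hat\pi$ among nonincreasing functions. By (2), such maximizers have $a=n_{\rm D}/N$ and correspond exactly to the convex maximizers $\hat R$ of $\mathcal L$. We call $\hat R$ a *rank MLE*. We do not assume uniqueness, and every statement below holds for every rank MLE.

Write $Y_k=w_1+\dots+w_k$. Under (1), the ROCCH $R^*$ corresponds to the least concave majorant (LCM) $\Pi^*$ of the points $(k/N,Y_k/N)$. Its slope $\pi^*$ is the pool-adjacent-violators (PAV) regression of the labels. With $\pi_i^*$ the fitted value for $w_i$, put

$$Z^*=\prod_i(\pi_i^*)^{w_i}(1-\pi_i^*)^{1-w_i},\qquad \Lambda=\log\frac{Z^*}{Z(\hat\pi)}.$$

Here $Z^*$ is the maximum in the first step of Lloyd's procedure (Lim and Won 2012, Sect. 2.3).

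### 2.2 Cost curve formulation

Charge $p$ for a false positive and $1-p$ for a false negative. Declaring the first $k$ instances positive costs

$$\ell_p(k)=p(k-Y_k)+(1-p)(n_{\rm D}-Y_k)=(1-p)n_{\rm D}+pk-Y_k .$$

Let $k_p$ be the smallest minimizer in $\{0,\dots,N\}$, and let $\Delta_p(k)=\ell_p(k)-\ell_p(k_p)\in[0,N]$. Note that

$$\Delta_q(j)-\Delta_q(k_p)=\Delta_p(j)+(q-p)(j-k_p).\tag{3}$$

The cost curve of a convex ROC curve (Drummond and Holte 2006) is

$$\min_x\{p\,n_{\rm ND}x+(1-p)n_{\rm D}(1-R(x))\}=(1-p)n_{\rm D}-N\max_t\{\Pi(t)-pt\},$$

where $a=n_{\rm D}/N$. For the ROCCH it equals $\ell_p(k_p)$. Our measure of discrepancy is the cost of $\hat R$ minus that of $R^*$:

$$\Gamma(p)=N\max_t\{\Pi^*(t)-pt\}-N\max_t\{\hat\Pi(t)-pt\}.$$

The rank likelihood can be written in terms of these costs. Describe $\pi$ by its *thresholds* $t_p=\mathrm{Leb}\{\pi>p\}$, $0<p<1$. Thus $t_p$ is the smallest maximizer of $\Pi(t)-pt$. Any nonincreasing family in $[0,1]$ agrees, outside a countable set, with the thresholds of some $\pi$. Put

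$$K(t)=\#\{i:U_i\le t\},\qquad \nu(dp)=\frac{dp}{p(1-p)}.$$

We use the mixture representation of the logarithmic loss (Schervish 1989):

$$-\log x=\int_x^1(1-p)\,\nu(dp),\qquad -\log(1-x)=\int_0^xp\,\nu(dp).$$

Summing over the observations shows that the product in (2) is almost surely $\exp\{-\int\ell_p(K(t_p))\,\nu(dp)\}$. Likewise $Z^*=\exp\{-\int\ell_p(k_p)\,\nu(dp)\}$. Therefore

$$e^{-\Lambda}=\max_\pi E_0e^{-H(\pi)},\qquad H(\pi)=\int_0^1\Delta_p(K(t_p))\,\nu(dp)\ge0.\tag{4}$$

Let $Q$ be the conditional law of $(U_i)$ given $w$ under $\hat\pi$, so that

$$dQ/dP_0=e^{\Lambda-H(\hat\pi)}\le e^\Lambda.\tag{5}$$

### 2.3 The rank MLE lies below the ROCCH

The next lemma has two parts. The first uses global optimality to show that $K(t)$ obeys the binomial Chernoff bounds even after conditioning on the labels. The second is the self-consistency property familiar from the EM algorithm (Dempster et al. 1977).

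**Lemma 1** *(a) For all $t\in[0,1]$ and real $\theta$, we have $E_Qe^{\theta K(t)}\le(1-t+te^\theta)^N$. Consequently, for $b>0$,*

$$E_QK(t)=Nt,\qquad \mathrm{Var}_QK(t)\le N/4,\qquad Q(|K(t)-Nt|\ge b)\le2e^{-2b^2/N}.$$

*(b) $\hat\Pi$ is the LCM of $M(t)=E_QY_{K(t)}/N$. Moreover,*

$$\Gamma(p)=\min_tE_Q\Delta_p(K(t))=E_Q\Delta_p(K(\hat t_p)),\qquad \int\Gamma\,d\nu\le\Lambda.\tag{6}$$

*Proof* (a) Let $h$ be the density on $[0,1]$ proportional to $\exp(\theta1_{[0,t]})$, and let $\Phi$ be its distribution function. The function $\hat\pi\circ\Phi^{-1}$ is nonincreasing. A change of variables gives

$$Z(\hat\pi)\,E_Q\prod_ih(U_i)=Z(\hat\pi\circ\Phi^{-1})\le Z(\hat\pi),$$

which is the first assertion. Its two sides agree at $\theta=0$, and comparing derivatives there gives the mean and the variance bound. The tail bound follows from Hoeffding's lemma.

(b) Since $E_Qe^{H(\hat\pi)-\Lambda}\le1$, Jensen's inequality gives $E_QH(\hat\pi)\le\Lambda$. By (a), $M$ is nondecreasing and 1-Lipschitz. Let $\bar\pi$ be the slope of its LCM. Then $\bar t_p$ maximizes $M(t)-pt$, and so minimizes

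$$E_Q\ell_p(K(t))=(1-p)n_{\rm D}-N\{M(t)-pt\}.$$

On the other hand,

$$1\ge Z(\bar\pi)/Z(\hat\pi)\ge E_Qe^{H(\hat\pi)-H(\bar\pi)}\ge\exp\{E_QH(\hat\pi)-E_QH(\bar\pi)\}.$$

Hence $\hat t_p$ is also a minimizer for almost every $p$. The minimizer is unique for all but countably many $p$, so $\hat\pi=\bar\pi$ almost everywhere. Now (6) follows. □

**Theorem 1** *For every word containing both labels, $\hat R\le R^*$. If $R^*$ is not the diagonal, then $\hat R(x)<R^*(x)$ at every $x\in(0,1)$ with $R^*(x)<1$. The ROCCH is a rank MLE if and only if it is the diagonal or the perfect curve $R^*\equiv1$.*

*Proof* By Jensen's inequality and Lemma 1(a),

$$M(t)\le E_Q\Pi^*(K(t)/N)\le\Pi^*(t).$$

Lemma 1(b) gives $\hat\Pi\le\Pi^*$, that is, $\hat R\le R^*$.

Suppose that $R^*$ is not the diagonal and that $\hat R(x)=R^*(x)<1$ for some $x\in(0,1)$. A supporting line of $R^*$ at $x$ has positive finite slope, so $\Gamma(p)=0$ for some $p\in(0,1)$. The maximizers of $\hat\Pi(t)-pt$ form an interval. It cannot be $[0,1]$, since $\Gamma(p)=0$ would then make $\Pi^*$ linear. It therefore has an endpoint $s\in(0,1)$, and $\hat\pi(s-)\ge p\ge\hat\pi(s+)$.

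Being an endpoint, $s$ also maximizes $M(t)-pt$. By (6), $K(s)$ minimizes $\ell_p$, $Q$-almost surely. Since $\ell_p(k+1)-\ell_p(k)=p-w_{k+1}\ne0$, the support of $K(s)$ contains no two consecutive integers.

Assume $\hat\pi(s-)<1$. Then $0<\hat\pi<1$ on some interval $(s-\varepsilon,s)$. As $E_QK(s)<N$, the support contains some $k<N$. On the event $K(s)=k$, moving $U_{k+1}$ to any point of $(\max(U_k,s-\varepsilon),s)$, with $U_0=0$, keeps the product in (2) positive. By Fubini's theorem, $k+1$ is also in the support, a contradiction. Thus $\hat\pi(s-)=1$. Symmetrically, $\hat\pi(s+)=0$. This gives $\hat R\equiv1$, contrary to $\hat R(x)<1$.

Finally, if $R^*$ is the diagonal, then $\hat R\le R^*$ forces equality. If $R^*\equiv1$, then $\mathcal L(R^*)=1$. □

As an illustration, take $w=101$. Then $\mathcal L(R)=\frac12-2\int_0^1(R-\frac12)^2$. The difference $g(x)=R(x)-(1+3x)/4$ is concave and vanishes at 1. It is therefore a multiple of $1-x$ minus a nonnegative mixture of the functions $(s-x)_+$. Checking these functions gives $\int(3x-1)g\ge0$, whence $\mathcal L(R)\le\frac38-2\int g^2$. Table 1 shows the result. Here the data are no more probable under the ROCCH than under random guessing.

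**Table 1** Three convex ROC curves for $w=101$

| Curve | $R(x)$ | Area | $\mathcal L(R)$ |
|---|---|---|---|
| Diagonal | $x$ | $1/2$ | $1/3$ |
| Rank MLE | $(1+3x)/4$ | $5/8$ | $3/8$ |
| ROCCH | $(1+x)/2$ | $3/4$ | $1/3$ |

## 3 Uniform distance from the ROCCH

Write $\|\Gamma\|=\sup_p\Gamma(p)$. Choosing $p$ according to a supporting line of $\hat\Pi$, or of $\hat R$, whose slope at $x>0$ is at most $1/x$, gives

$$0\le\Pi^*-\hat\Pi\le\frac{\|\Gamma\|}N,\qquad 0\le R^*(x)-\hat R(x)\le\|\Gamma\|\Bigl(\frac1{n_{\rm D}}+\frac1{n_{\rm ND}\,x}\Bigr).\tag{7}$$

By the *sampling model* we mean $N\ge2$ independent, identically distributed labelled instances with continuous scores and a convex ROC curve. The true $\pi$ is denoted by $\eta$. Probability and expectation over the data are denoted by $\mathbb P$ and $\mathbb E$. Given the scores, the $w_i$ are independent Bernoulli variables with means $\eta_1\ge\dots\ge\eta_N$. If only one label occurs, we take $\hat\pi=\pi^*$, so that $\Gamma=\Lambda=0$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

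Put $\lambda=\sqrt{3\log N}$. By Hoeffding's inequality, the event

$$\Bigl|\sum_{i=j+1}^k(w_i-\eta_i)\Bigr|\le\lambda\sqrt{k-j}\quad\text{for all }0\le j<k\le N\tag{8}$$

has probability at least $1-2N^{-4}$, given the scores.

We need a local version of the inequality in (6). It comes from comparing $\hat R$ with a curve that has a corner at a prescribed place.

**Lemma 2** *For every word and $0<q_1\le p\le q_2<1$,*

$$\int_{q_1}^{q_2}\{\Gamma(q)-\Delta_q(k_p)\}\,\nu(dq)\le\log(N+1).$$

*Proof* Let $k=k_p$, and let $H^\circ$ be the part of the integral $H(\hat\pi)$ over $[q_1,q_2]$. By (3), $H(\hat\pi)-H^\circ\ge H^-+H^+$, where

$$H^-=\int_{q_2}^1\Delta_q(K(\hat t_q)\wedge k)\,\nu(dq),\qquad H^+=\int_0^{q_1}\Delta_q(K(\hat t_q)\vee k)\,\nu(dq).$$

The first depends only on $U_1,\dots,U_k$, and the second only on $U_{k+1},\dots,U_N$. Let $F^-(x)$ be the mean of $e^{-H^-}$ when its $k$ points are uniform order statistics on $[0,x]$. Define $F^+(z)$ likewise, with $N-k$ points on $[z,1]$. Conditioning first on the last $N-k$ points, and then on $U_k$, gives

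$$E_0e^{-H^--H^+}\le(\sup F^-)\,E_0e^{-H^+}\le\sup F^-\,\sup F^+.$$

For $0<x\le1$ and $0\le z<1$, insert into (4) the thresholds

$$t_q=\begin{cases}\frac kN+\bigl(1-\frac kN\bigr)\frac{(\hat t_q-z)_+}{1-z},&q<q_1,\\[2pt] \frac kN,&q_1\le q\le q_2,\\[2pt] \frac kN\min(\hat t_q/x,1),&q>q_2.\end{cases}$$

The event $K(k/N)=k$ has $P_0$-probability at least $1/(N+1)$, because $k$ is the binomial mode. Given this event, the two groups of points are independent uniform samples. Hence

$$e^{-\Lambda}\ge\frac{F^-(x)F^+(z)}{N+1}\exp\Bigl\{-\int_{q_1}^{q_2}\Delta_q(k)\,\nu(dq)\Bigr\}.$$

Together with (5), these bounds give

$$E_Qe^{H^\circ}\le e^\Lambda E_0e^{-H^--H^+}\le(N+1)\exp\int_{q_1}^{q_2}\Delta_q(k)\,\nu(dq).$$

Apply Jensen's inequality and (6). □

**Theorem 2**

*(a) For every word, $\|\Gamma\|/N\le\frac14N^{-1/2}$. There are arbitrarily long words with $\|\Gamma\|/N\ge cN^{-1/2}$.*

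*(b) In the sampling model, for every convex ROC curve, $\|\Gamma\|/N\le C(\log N/N)^{3/4}$ with probability at least $1-2N^{-4}$.*

*(c) If $\eta\equiv1/2$, then for each $\alpha>0$ there is $\varepsilon>0$ such that $\mathbb P(\|\Gamma\|/N\ge\varepsilon N^{-3/4})\ge1-\alpha$ for all large $N$.*

*Proof* (a) Let $k=k_p$ and $K=K(k/N)$. Under both $Q$ and $P_0$, the mean of $K$ is $k$. So under either law,

$$E\Delta_p(K)=E\{(Y_k-k/2)-(Y_K-K/2)\}.\tag{9}$$

By (6) and Lemma 1(a), $\Gamma(p)\le\frac12E_Q|K-k|\le\frac14\sqrt N$.

For lower bounds, define $A_p(y)=\{k:\Delta_p(k)\le y\}$. By Stirling's formula, $P_0(K(t)=k)\le\min(k,N-k)^{-1/2}$ for all $t$. Thus (5) and (6) give

$$\Gamma(p)\ge y\Bigl(1-\frac{e^\Lambda|A_p(y)|}{\sqrt{\delta N}}\Bigr)\quad\text{if }A_p(y)\subset[\delta N,(1-\delta)N].\tag{10}$$

Take $N=m^2$ with $m$ even, and $w=(01)^r1^m0^m(01)^r$ with $r=(N-2m)/4$. Then $\pi^*=\frac12\pm\frac1m$ on the two halves of $[0,1]$. Comparison with $\pi\equiv\frac12$ gives $\Lambda\le\log(2^NZ^*)\le4$. Also $\Delta_{1/2}(k)\ge\frac12\min(|k-N/2|,m)$. Apply (10) with $p=\frac12$, $\delta=\frac14$, and $y=\varepsilon m$ for a small fixed $\varepsilon$.

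(b) Assume (8). Fix $p$, and put $k=k_p$, $\gamma=\Gamma(p)$, $b=\lceil\sqrt{N\log N}\rceil$, and $\omega=2\lambda\sqrt{2b}+1$. Since $\omega\le CN^{1/4}(\log N)^{3/4}$, we may assume $\gamma\ge2\omega$.

The function $j\mapsto\sum_{i=k+1}^{k+j}(p-\eta_i)$ is convex, vanishes at 0, and is within $\lambda\sqrt j$ of $\Delta_p(k+j)$. Hence, for $0\le j\le2b\le d\le N-k$,

$$\Delta_p(k+j)\le\frac{2b}d\Delta_p(k+d)+2\lambda\sqrt{2b}.$$

Use $t=(k+b)/N$ in (6). By Lemma 1(a), $K(t)$ lies in $[k,k+2b]$ except with $Q$-probability at most $2N^{-2}$. So $\gamma\le(2b/d)\Delta_p(k+d)+\omega$, which gives $d\le4b\Delta_p(k+d)/\gamma$. The same argument applies to the left of $k$. Therefore

$$|j-k|\le2b+4b\Delta_p(j)/\gamma\qquad(0\le j\le N).$$

Let $\rho=\gamma/(8b)$, which is less than 1 by (a). If $|q-p|\le\rho$, then (3) gives $\Delta_q(j)-\Delta_q(k)\ge\frac12\Delta_p(j)-\frac14\gamma$. Substituting $j=K(\hat t_q)$ and using (6) twice, we get

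$$\Gamma(q)-\Delta_q(k)\ge\tfrac12\gamma-\tfrac14\gamma=\tfrac14\gamma.$$

The set of such $q\in(0,1)$ has $\nu$-measure at least $4\rho$. Lemma 2, applied to its compact subintervals, yields $\gamma\rho\le\log(N+1)$. Thus $\gamma^2\le8b\log(N+1)$, as required.

(c) We first show that $\Lambda$ is bounded in probability. Except with probability at most $4\sum_{r\ge1}r\exp(-2B^2r^{1/5})$, which is small for large $B$, we have

$$\Bigl|\sum_{i=j+1}^k(w_i-\tfrac12)\Bigr|\le B\sqrt{k-j}\,\min(k,N-j)^{1/10}\quad\text{for all }j<k.$$

On this event, let $p>\frac12$ and let $k$ minimize $\ell_p$. From $Y_k\ge pk$ we get $k\le\{B/(p-\frac12)\}^{5/2}$. With $K=K(k/N)$, (9) and Hölder's inequality give

$$E_0\Delta_p(K)\le B\,E_0\{|K-k|^{1/2}(K+k)^{1/10}\}\le2Bk^{7/20}\le2B^{15/8}(p-\tfrac12)^{-7/8}.$$

For $p>\frac34$ we also have $\Delta_p(0)\le(1-p)(4B)^{5/2}$. Symmetric bounds hold for $p<\frac12$. Choose $t_p=k_p/N$ on $[\frac14,\frac34]$, with $t_p=1$ below and $t_p=0$ above this range. Then (4) and Jensen's inequality give $\Lambda\le E_0H(\pi)$, which is bounded in terms of $B$ alone.

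Now take $y=\varepsilon N^{1/4}$. Lemma 3 below, whose proof is independent of this section, gives $\mathbb E|A_{1/2}(y)|\le C\varepsilon^2\sqrt N$ for large $N$. Brownian motion has a unique, interior minimizer on $[0,1]$, and $y=o(\sqrt N)$. So by Donsker's theorem, $A_{1/2}(y)\subset[\delta N,(1-\delta)N]$ with probability close to one when $\delta$ is small and $N$ is large. For small enough $\varepsilon$, (10) gives $\Gamma(\frac12)\ge y/2$ with probability at least $1-\alpha$. □

Part (b) also holds for fixed class sizes, with exceptional probability $2(N+1)N^{-4}$. To see this, take the prior class probability to be $n_{\rm D}/N$ and condition on the class sizes. By (7) we obtain the following.

**Corollary 1** *Suppose the true ROC curve is convex and $n_{\rm D}/N$ stays bounded away from 0 and 1. Then, for each $x_0\in(0,1)$, $\sqrt N\sup_{x\ge x_0}|\hat R(x)-R^*(x)|\to0$ in probability.*

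Thus every root-$N$ limit law for the ROCCH on $[x_0,1]$ also holds for the rank MLE, even if the true curve has corners or straight segments.

## 4 Average distance from the ROCCH

Let $\bar\Gamma=\int_0^1\Gamma(p)\,dp$, so that $\bar\Gamma/N$ is the area between the two cost curves per observation. By (6), $4\bar\Gamma\le\Lambda$.

**Theorem 3** *Consider the sampling model.*

*(a) For every convex ROC curve and every prior class probability, $\mathbb E\Lambda\le CN^{1/5}$. Hence $\mathbb E\bar\Gamma/N\le CN^{-4/5}$.*

*(b) Suppose that $\eta$ is fixed, and is continuously differentiable with $\eta'<0$ on some open interval. Then for each $\alpha>0$ there is $\varepsilon>0$ such that, for all large $N$,*

$$\mathbb P\bigl(\varepsilon N^{1/5}\le4\bar\Gamma\le\Lambda\le\varepsilon^{-1}N^{1/5}\bigr)\ge1-\alpha.$$

By (1), the condition in (b) holds if the true ROC curve is twice continuously differentiable with nonzero curvature on some interval. This covers the normal model simulated by Lim and Won (2012).

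The exponent can be guessed from (4). Keeping $K(t)$ within $\sigma$ of $Nt$ costs about $N/\sigma^2$ in log-probability, while missing an optimal threshold by $\sigma$ places costs about $\sqrt\sigma$. These balance at $\sigma=N^{2/5}$. The rest of this section gives the proof.

### 4.1 Nearly optimal thresholds

In this subsection and the next we condition on the scores, so that $\eta_1\ge\dots\ge\eta_N$ are fixed. Fix $p\in(0,1)$ and write $v=p(1-p)$. Note that $|\eta_i(1-\eta_i)-v|\le|\eta_i-p|$. Define

$$G_k^-(y)=\mathbb P\Bigl(\min_{j\le k}\ell_p(j)\ge\ell_p(k)-y\Bigr),\qquad G_k^+(y)=\mathbb P\Bigl(\min_{j\ge k}\ell_p(j)\ge\ell_p(k)-y\Bigr),$$

with $G_k^-=1$ for $k<0$ and $G_k^+=1$ for $k>N$.

**Lemma 3** *For $y\ge1$ and integers $0\le u\le y^2/v$,*

$$\sum_{k=0}^NG^-_{k-u}(y)\,G^+_{k+u}(y)\le Cy^2/v.$$

*In particular, taking $u=0$, we have $\mathbb E|A_p(y)|\le Cy^2/v$.*

*Proof* Since the $\eta_i$ are nonincreasing, a monotone coupling shows that $G_k^-$ is nonincreasing and $G_k^+$ is nondecreasing in $k$. The sum is therefore nondecreasing in $u$ and $y$. We may thus assume that $y$ exceeds a large absolute constant and that $u=\lceil y^2/v\rceil$. Let $i_1$ be the number of indices with $\eta_i>p+v/(2y)$, and $i_2$ the number with $\eta_i\ge p-v/(2y)$.

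First suppose $i_1\le k-u$ and $k+u\le i_2$. Each of the differences $\ell_p(k\pm u)-\ell_p(k)$ has mean at most $y$ in absolute value and variance at least $y^2/2$. By the Berry–Esseen theorem, each exceeds $y$ with probability at least $c$. These two events and those defining $G^-_{k-u}(y)$ and $G^+_{k+u}(y)$ are independent. Together they force $|k_p-k|<u$. So these $k$ contribute at most

$$c^{-2}\sum_k\mathbb P(|k_p-k|<u)\le2u/c^2.$$

Next suppose $d=i_1-k-u\ge4y^2/v$. The sum $S=\sum_{i=k+u+1}^{i_1}(w_i-p)$ has mean $\mu\ge dv/(2y)\ge2y$ and variance at most $dv+\mu\le3y\mu$. Bernstein's inequality gives

$$G^+_{k+u}(y)\le\mathbb P(S\le\mu/2)\le e^{-\mu/(26y)}\le e^{-dv/(52y^2)}.$$

These terms sum to at most $Cy^2/v$. The case $k-u-i_2\ge4y^2/v$ is symmetric. At most $Cy^2/v$ values of $k$ remain. □

The next lemma shows that the cost near its random minimizer fluctuates on the same scale as near a fixed index.

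**Lemma 4** *Let $1\le u\le N$ be an integer, and let $y_0\ge\sqrt{uv}+\log N$. Let $\mathcal K$ be a nonrandom set of indices $k$ satisfying $\sum_{|i-k|\le3u}|\eta_i-p|\le y_0$. Then*

$$\mathbb E\Bigl[1\{k_p\in\mathcal K\}\max_{|j-k_p|\le u}\Delta_p(j)\Bigr]\le Cy_0.$$

*Proof* For $k\in\{0,\dots,N\}$ within $u$ of $\mathcal K$, let $O_k$ be the maximum minus the minimum of $\ell_p$ on $[k-2u,k+2u]\cap[0,N]$. The absolute means of the increments there sum to at most $y_0$, and their variances to at most $4uv+y_0$. The maximal form of Bernstein's inequality gives

$$\mathbb P(O_k>y)\le2e^{-cy^2/(uv)}+2e^{-cy}\qquad(y\ge2y_0).$$

If $k_p\in\mathcal K$, the maximum in the lemma is at most $O_k$ whenever $|k-k_p|\le u$, and there are at least $u$ such $k$. For $B\ge2$, the random variable in the lemma is therefore at most

$$By_0+\frac1u\sum_kO_k\,1\{O_k>By_0,\ |k-k_p|\le u\}.$$

If $y<O_k\le2y$ and $|k-k_p|\le u$, then the events defining $G^-_{k-2u}(2y)$ and $G^+_{k+2u}(2y)$ occur. They are independent of each other and of $O_k$. By Lemma 3, the second term thus has expectation at most

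$$C\sum_{y=2^iBy_0,\ i\ge0}y\Bigl\{\frac{y^2}{uv}e^{-cy^2/(uv)}+Ne^{-cy}\Bigr\}.$$

For a large absolute constant $B$, this is at most $C(\sqrt{uv}+1)$. □

### 4.2 Upper bound

*Proof of Theorem 3(a)* We confine $K(k/N)-k$ to a tube that narrows wherever $\eta_i$ falls quickly.

*Step 1: the tube.* Let $\varphi(x)=\sqrt x-\sqrt{1-x}$. Both terms are increasing, and considering each separately gives

$$|\varphi(x')-\varphi(x)|\le\delta\quad\Longrightarrow\quad|x'-x|\le3\delta\sqrt{x(1-x)}+\delta^2.\tag{11}$$

Let $s_k$ be the largest integer $s\le\min(k,N-k,N^{4/5})$ such that

$$\varphi(\eta_{k-s+1})-\varphi(\eta_{k+s})\le s^{-1/4},$$

where $s=0$ is always allowed. Then $s_0=s_N=0$. If $s\ge1$ is allowed at $k$, then $s-1$ is allowed at $k\pm1$, so $|s_{k+1}-s_k|\le1$.

For fixed $1\le s\le N^{4/5}$, the left side of the last display sums over $s\le k\le N-s$ to at most $4s$. Hence $\#\{k:s_k<s\}\le2s+4s^{5/4}$. Summing over dyadic $s$ yields

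$$\sum_{k=0}^N\frac1{1+s_k}\le CN^{1/5}.\tag{12}$$

Put $\xi_k=K(k/N)-k$, and let $\mathcal T$ be the event that $|\xi_k|\le2\sqrt{s_k}$ for all $k$.

*Step 2: its probability.* We use the usual block argument for small deviations (Mogul'skii 1974). Under $P_0$, $\xi$ is a random walk with steps distributed as $\mathrm{Poisson}(1)-1$, conditioned on $\xi_N=0$. Since $\mathcal T$ implies $\xi_N=0$, removing the conditioning can only decrease its probability.

Starting at 0, divide time into blocks, the block starting at $k$ having length $\max(1,\lfloor s_k/2\rfloor)$. No block overshoots $N$. Each contributes at least $1/6$ to the sum in (12), so there are at most $CN^{1/5}$ blocks.

Consider a block $[k,k']$, and suppose $|\xi_k|\le\sqrt s$, where $s=s_k$. We claim that, with conditional probability at least $c$, the walk stays in the tube and $|\xi_{k'}|\le\sqrt{s_{k'}}$. For large $s$ we have $s_j\ge s/2$ throughout the block. It then suffices to stay in $[-\sqrt{2s},\sqrt{2s}]$ and to finish in $[-\sqrt{s/2},\sqrt{s/2}]$. Donsker's theorem bounds this probability from below, uniformly in the starting point. For bounded $s$, it suffices that each step moves one unit towards zero, or stays at zero. Each such step has probability at least $1/(2e)$. This proves the claim, and the Markov property gives

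$$-\log P_0(\mathcal T)\le CN^{1/5}.\tag{13}$$

*Step 3: the cost inside the tube.* Let $W_p=\max\{\Delta_p(j):|j-k_p|\le2\sqrt{s_{k_p}}\}$. Suppose that (8) holds, that $k=k_p$, and that $s=s_k\ge1$. From $\ell_p(k\pm s)\ge\ell_p(k)$ we get

$$\eta_{k+s}\le p+\lambda s^{-1/2},\qquad \eta_{k-s+1}\ge p-\lambda s^{-1/2}.$$

So some $x\in[\eta_{k+s},\eta_{k-s+1}]$ is within $\lambda s^{-1/2}$ of $p$. Applying (11) at $x$ gives

$$|\eta_i-p|\le3\sqrt v\,s_k^{-1/4}+5\lambda s_k^{-1/2}\qquad(k-s_k<i\le k+s_k).\tag{14}$$

For dyadic $s\in[128,N^{4/5}]$, let $\mathcal K_s$ be the nonrandom set of indices $k$ satisfying $s\le s_k<2s$ and (14). Take $u=\lceil\sqrt{8s}\rceil$, so that $3u<s$. Lemma 4 then applies to $\mathcal K_s$ with $y_0=C(\sqrt v\,s^{1/4}+\log N)$.

On the event (8), either $k_p$ belongs to one of these sets, or $s_{k_p}<128$ and $W_p\le23$. Off that event, $W_p\le N$. Summing over $s$ gives

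$$\mathbb EW_p\le C\{\sqrt{p(1-p)}\,N^{1/5}+\log^2N\}.\tag{15}$$

*Step 4: conclusion.* In (4), take $t_p=k_p/N$ on $[1/N,1-1/N]$, with $t_p=1$ below and $t_p=0$ above this range. Since $\Delta_p(N)\le pN$ and $\Delta_p(0)\le(1-p)N$, the two outer ranges contribute at most 4 to $H$. Restricting the expectation to $\mathcal T$ gives

$$\Lambda\le-\log P_0(\mathcal T)+4+\int_{1/N}^{1-1/N}W_p\,\nu(dp).$$

The function $\sqrt{p(1-p)}$ is $\nu$-integrable. So (13) and (15) give $\mathbb E\Lambda\le C(N^{1/5}+\log^3N)\le CN^{1/5}$. □

### 4.3 Lower bound

*Proof of Theorem 3(b)* By part (a), only the lower bound on $\bar\Gamma$ remains. Constants may now depend on $\eta$. The idea is that a small $\bar\Gamma$ forces $K$ to hit many small sets under $Q$, which (5) does not permit.

Choose a nondegenerate compact interval inside the open interval of the hypothesis. Let $I\subset(0,1)$ be its image under $\eta$, and let $\tau_p=\eta^{-1}(p)$ for $p\in I$. Put $\Pi_0(t)=\int_0^t\eta$. For $p,q\in I$ and all $t\in[0,1]$, smoothness and concavity give

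$$|\tau_p-\tau_q|\ge c|p-q|,\qquad\{\Pi_0(\tau_p)-p\tau_p\}-\{\Pi_0(t)-pt\}\ge c(t-\tau_p)^2.$$

The usual uniform bounds for empirical distribution functions give $\max_k|Y_k/N-\Pi_0(k/N)|=O_{\mathbb P}(N^{-1/2})$. Taking an LCM does not increase the uniform distance to a concave function. By (7) and Theorem 2(a), we therefore have $\sup|\hat\Pi-\Pi_0|=O_{\mathbb P}(N^{-1/2})$. It follows that

$$\sup_{p\in I}|\hat t_p-\tau_p|=O_{\mathbb P}(N^{-1/4}).$$

Put $h=N^{1/5}$, $J=\lfloor h\rfloor$, and $y=\varepsilon h$. By the last bound, part (a), and Lemma 3, there is a constant $B$, independent of $\varepsilon$, with the following property. For large $N$, with probability at least $1-\alpha$,

$$\Lambda\le Bh,\qquad\frac1{|I|}\int_I|A_p(y)|\,dp\le By^2,\qquad\sup_{p\in I}|\hat t_p-\tau_p|\le BN^{-1/4}.\tag{16}$$

We show that (16) implies $\bar\Gamma>|I|y/16$ when $\varepsilon$ is small and $N$ is large.

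Suppose otherwise. Call $p\in I$ *good* if $\Gamma(p)\le y/4$ and $|A_p(y)|\le4By^2$. By Markov's inequality, good points occupy at least half of $I$. Averaging over translates of a grid with spacing $|I|/(2J)$ produces $J$ good points on one such grid. Because $N^{-1/4}=o(1/h)$, their thresholds $\hat t_p$ are separated from one another and from zero by at least $c/h$.

For each of these points, call the event $K(\hat t_p)\in A_p(y)$ a *hit*. By (6), each hit has $Q$-probability at least $3/4$. Hence the event $\mathcal H$ of at least $J/2$ hits satisfies $Q(\mathcal H)\ge1/2$.

Under $P_0$, $K$ is a Poisson process of rate $N$ conditioned on $K(1)=N$. The conditioning event has probability at least $1/(e\sqrt N)$. A Poisson variable of mean $\mu$ has no atom larger than $\mu^{-1/2}$, and the increments between our thresholds have means at least $cN/h=ch^4$. So any $r$ specified hits occur together with $P_0$-probability at most

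$$e\sqrt N\Bigl(\frac{4By^2}{\sqrt c\,h^2}\Bigr)^r=e\sqrt N\,(CB\varepsilon^2)^r.$$

When $CB\varepsilon^2<1$, a union bound and (5) give

$$\tfrac12\le Q(\mathcal H)\le e^{Bh}\,e\sqrt N\,2^J\,(CB\varepsilon^2)^{J/2}.$$

For small enough $\varepsilon$ the right side tends to zero, a contradiction. □

The upper bound also applies to classifier calibration.

**Corollary 2** *In the sampling model, $\mathbb E\int_0^1(\hat\pi-\pi^*)^2\le CN^{-4/5}$ for every convex ROC curve.*

*Proof* Since $\max_t\{\Pi(t)-pt\}=\int(\pi-p)_+$, we have $2\bar\Gamma/N=\int(\pi^*)^2-\int\hat\pi^2$. Integration by parts and Theorem 1 give

$$\int\hat\pi(\pi^*-\hat\pi)=\int(\Pi^*-\hat\Pi)\,d(-\hat\pi)\ge0.$$

Hence $\int(\hat\pi-\pi^*)^2\le2\bar\Gamma/N$, and Theorem 3(a) applies. □

This is of smaller order than $N^{-2/3}$, the usual squared error of PAV calibration for a smooth, strictly monotone $\eta$.

## 5 Conclusion

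We compared the ROCCH with the convex ROC curves that make the observed ranking most probable. The agreement between the conditional and unconditional NPMLEs does not extend to the rank likelihood. Apart from the diagonal and the perfect curve, the ROCCH always reports better performance than the rank MLE does. The difference in cost per observation has worst-case order $N^{-1/2}$. Under sampling from a convex curve it is at most of order $(\log N/N)^{3/4}$ with high probability. Its average over cost ratios has exact order $N^{-4/5}$ when the true curve has a smooth arc of nonzero curvature. The ROCCH is thus an easily computed approximation to the rank MLE, accurate beyond the root-$N$ scale. We have not settled whether the rank MLE is unique, or which power of the logarithm is needed in Theorem 2(b).
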